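\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Exact Bounds on Linear Regions of Two-Input Piecewise Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expressiveness of a piecewise linear neural network (PLNN) is commonly measured by its number of linear regions. Hu and Zhang bounded this number by a product with one factor per hidden layer, each factor being the maximal number of regions of that layer alone. For wide and deep networks, the product has been known to be attained only when the input is a scalar. In this paper, we show that with two inputs its sharpness depends on the parity of the number $p$ of breakpoints of the activation function. We prove that (i) for even $p$, the maximal number of linear regions is exactly $\prod_{l}\bigl(1+pn_l+p^2\binom{n_l}{2}\bigr)$ for every depth and all widths $n_l$, provided that the neurons have trainable linear terms or the layers have skip connections; (ii) one fixed activation function, such as the leaky ReLU6 for $p=2$, serves for all architectures; and (iii) for odd $p$, which includes rectifier networks, the product is never attained by a deep network of odd width at least five, and it exceeds the maximum by a factor exponential in the depth.
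\end{abstract}

\begin{IEEEkeywords}
Deep neural network, linear regions, piecewise linear activation, hyperplane arrangement.
\end{IEEEkeywords}

\section{Introduction}
Deep neural networks (DNNs) are now the standard tool for many learning tasks \cite{Krizhevsky2012,He2016}. Their depth, width and activation functions are nevertheless chosen mostly by experiment. A basic aim of the theory is to say precisely what each of these choices contributes to the set of functions that a network can compute.

When the activation functions are piecewise linear (PWL), so is the network. Its input space is then divided into linear regions, and the largest possible number of regions measures the expressiveness of the architecture. Depth makes this number large through \emph{folding}: a layer maps many regions onto a common set, so that every later subdivision of that set is repeated in each of them \cite{Montufar2014}.

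The shape of the activation function matters as well. The rectifier has one breakpoint, clipped rectifiers have two, and learned splines may have many \cite{Agostinelli2015}. Some or all of the slopes are often trained together with the weights \cite{He2015}. It is natural to ask exactly how many regions a deep network can have when each neuron has $p$ breakpoints.

Pascanu et al.\ \cite{Pascanu2013} and Mont\'ufar et al.\ \cite{Montufar2014} proved that the number of regions of rectifier networks can grow exponentially with depth. Their bounds were refined by Raghu et al.\ \cite{Raghu2017}, Arora et al.\ \cite{Arora2018}, Serra et al.\ \cite{Serra2018}, and Hinz and van de Geer \cite{Hinz2019,Hinz2021}. Chen \cite{Chen2016} and Serra et al.\ \cite{Serra2018} found the exact maximum for a scalar input, and Chen pointed out that the case of several inputs was unresolved. Hu and Zhang \cite{Hu2018} passed to activations with $p$ breakpoints. They computed the maximum for one layer and bounded a deep network by the product of the one-layer maxima. Mont\'ufar et al.\ \cite{Montufar2022} obtained the order of growth for maxout networks, and Goujon et al.\ \cite{Goujon2024} extended the product bound to activations that vary from neuron to neuron. The best lower bounds in these works fold each input coordinate separately. With two inputs and $n$ neurons, this yields a factor of at most $(1+pn/2)^2$ per layer, whereas the upper bound allows about $p^2n^2/2$. The gap thus roughly doubles with every layer. To our knowledge, no exact value was known for wide and deep networks with more than one input.

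This paper closes the gap for two inputs and even $p$, and shows that odd $p$ behaves differently. The contributions are the following.

\begin{itemize}
\item For even $p$ and every width, we construct a layer on $\R^2$ that has the maximal number of regions and folds \emph{all} of them onto a common open set (Theorem~\ref{th:fold}).

\item We deduce that the bound of Hu and Zhang is the exact maximum for two inputs, at every depth and for all widths (Theorem~\ref{th:exact}). The construction uses one fixed activation function, together with either skip connections or one trainable linear term per neuron.

\item For odd $p$, we prove by counting angles that no such layer exists at odd widths $n\ge5$, whatever the activation functions are (Theorem~\ref{th:nofold}). For these widths the product bound is exponentially loose in the depth, in particular for rectifier networks (Theorem~\ref{th:gap}).
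\end{itemize}

\section{Preliminaries}
We consider networks with $n_0$ inputs, $L$ hidden layers of widths $n_1,\ldots,n_L$, and one output. Write $[n]=\{1,\ldots,n\}$. For an input $\mathbf{x}\in\R^{n_0}$, the pre-activations are
\begin{align}\label{eq:net}
\mathbf{z}^{1}=\mathbf{W}^{1}\mathbf{x}+\mathbf{b}^{1},\qquad
\mathbf{z}^{l+1}=\mathbf{W}^{l+1}h_l(\mathbf{z}^{l})+\mathbf{V}^{l+1}\mathbf{z}^{l}+\mathbf{b}^{l+1}\quad(l\in[L]),
\end{align}
and the output is $\mathbf{z}^{L+1}\in\R$. The map $h_l$ applies to coordinate $i$ a continuous PWL function $h_{l,i}$ with exactly $p\geq1$ breakpoints. The matrices $\mathbf{V}^{l+1}$ are linear skip connections.

Let $\mathcal{P}_p$ be the class of all networks \eqref{eq:net}. For a fixed function $h$ with $p$ breakpoints, we single out two subclasses.
\begin{itemize}
\item In $\mathcal{S}(h)$, every neuron uses $h$, and skip connections are allowed.
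\item In $\mathcal{T}(h)$, there are no skip connections, and $h_{l,i}(z)=h(z)+\lambda_{l,i}z$ with trainable $\lambda_{l,i}\in\R$.
\end{itemize}
Taking $\mathbf{V}^{l+1}=\mathbf{W}^{l+1}\mathrm{diag}(\lambda_{l,1},\ldots,\lambda_{l,n_l})$ shows that every function computed in $\mathcal{T}(h)$ is also computed in $\mathcal{S}(h)$. We prove lower bounds in $\mathcal{T}(h)$ and upper bounds in $\mathcal{P}_p$, so both apply to all three classes.

\begin{definition}
Let $h$ have breakpoints $e_1<\cdots<e_p$, and let $h_0$ be the affine function that agrees with $h$ on $(-\infty,e_1]$. We call $h$ \emph{oscillating} if $h-h_0$ changes sign on each of the intervals $(e_2,e_3),\ldots,(e_{p-1},e_p),(e_p,\infty)$, or if $z\mapsto h(-z)$ has this property.
\end{definition}

Zigzag functions give examples for every $p$. For $p=2$, a function is oscillating exactly when it is neither convex nor concave and its two outer slopes differ. One such function is the leaky ReLU6, $h(z)=\min\{\max\{\alpha z,z\},6\}$ with $0<\alpha<1$.

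The \emph{activation pattern} of an input records, for each hidden neuron, which of its intervals $(-\infty,e_1]$, $(e_1,e_2],\ldots,(e_p,\infty)$ contains the pre-activation. An \emph{activation region} is the interior of the set of inputs with a given pattern, provided that this interior is nonempty. It is convex, and all pre-activations are affine on it. A \emph{linear region} is a maximal connected open set on which the output is affine. Every linear region contains an activation region, so there are at most as many linear regions as activation regions.

\section{Shallow PLNNs}
Consider one layer of $n$ neurons whose pre-activations $z_1,\ldots,z_n$ are affine functions on $\R^d$. Each nonconstant $z_i$ reaches its breakpoints on $p$ parallel hyperplanes. The \emph{cells} of the layer in a nonempty open convex set $\Omega$ are the components of $\Omega$ after these hyperplanes are removed. Put
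\begin{align}
\cR(d,n)=\sum_{r=0}^{d}\binom{n}{r}p^{r}.
\end{align}
Hu and Zhang showed, in an equivalent form, that this is the maximal number of cells \cite[Theorem 1]{Hu2018}; see also \cite{Zaslavsky1975,Goujon2024}. We also need the case of equality.

\begin{lemma}\label{lem:count}
A layer has at most $\cR(d,n)$ cells in $\Omega$, with equality for $\Omega=\R^d$ and generic $z_1,\ldots,z_n$. Suppose that $d\geq1$ and that equality holds. Then all $z_i$ are nonconstant, the $pn$ hyperplanes are distinct and meet $\Omega$, and on each hyperplane $H$ the other neurons have $\cR(d-1,n-1)$ cells in $H\cap\Omega$. Any $r\le d$ hyperplanes of distinct neurons meet transversally in $\Omega$, and no $d+1$ hyperplanes have a common point in $\Omega$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

Having many cells is not enough in a deep network, because the next layer must be able to subdivide all of them at once. Any $d$ neurons of the next layer see a map of the form
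\begin{align}\label{eq:layer}
F(\mathbf{x})=\sum_{i=1}^{n}\mathbf{a}_i\,h_i(z_i(\mathbf{x}))+\mathbf{A}\mathbf{x}+\mathbf{c},\qquad F:\R^d\to\R^d,
\end{align}
where $h_i$ denotes the activation of the $i$-th neuron.

\begin{definition}
The map \eqref{eq:layer} is a \emph{perfect fold} if the layer has $\cR(d,n)$ cells in $\R^d$ and every cell contains a regular zero of $F$, that is, a zero at which the Jacobian is invertible.
\end{definition}

\begin{theorem}\label{th:fold}
Let $p$ be even and let $h$ be oscillating with $p$ breakpoints. Let $1\le d\le n$, and suppose that $d\le2$ or $d=n$. Then there is a perfect fold of $\R^d$ with $n$ neurons in which $\mathbf{A}=0$ and $h_i(z)=h(z)+\lambda_iz$ for suitable $\lambda_i\in\R$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fold}.
\end{IEEEproof}

\begin{remark}
The cases $d=1$ and $d=n$ are variants of the known zigzag constructions \cite{Serra2018,Goujon2024}. The new case is $d=2<n$. There we arrange the lines so that the active neurons at each zero form an interval $\{i,\ldots,j\}$. The weights vary geometrically, so that neuron $j$ dominates the first coordinate of $F$ and neuron $i$ dominates the second. Every pair of neurons then folds the plane near its own crossing, without disturbing the other pairs.
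\end{remark}

The next theorem shows that assumptions on the shape and on the parity are both needed.

\begin{theorem}\label{th:nofold}
Suppose that \eqref{eq:layer} is a perfect fold and that $n\ge d\ge2$.
\begin{enumerate}
\item[(a)] The slope increments of each $h_i$ at consecutive breakpoints have opposite signs.
\item[(b)] If $p$ and $n-d$ are both odd, then $n=d+1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nofold}.
\end{IEEEproof}

\begin{remark}
Part (b) comes from summing certain angles in two ways. The proof pairs opposite unbounded cells, an idea that Hu and Zhang used to count active neurons \cite[Lemma 1]{Hu2018}. The obstruction is not caused by inactive neurons, since it holds for arbitrary slopes and arbitrary $\mathbf{A}$.
\end{remark}

Both theorems also apply to recurrent networks of rank two, whose fixed points are the zeros of a planar map \eqref{eq:layer} with $\mathbf{A}=-\mathbf{I}$ and $\mathbf{c}=0$. Pals et al.\ find these points by solving one linear system for each of the at most $\cR(2,n)$ cells \cite{Pals2024}. The map \eqref{eq:F} of Appendix~\ref{app:fold} takes this form after a translation of the input and an invertible linear change of the output. Hence the maximal number of regular fixed points is exactly $\cR(2,n)$ for even $p$. It is smaller when $p$ is odd and $n\geq5$ is odd.

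\section{Deep PLNNs}
We now pass from one layer to networks of arbitrary depth.

\subsection{Problem Definitions}
Fix $n_0,\ldots,n_L$. For a class $\mathcal{C}$ of networks, let $N(\mathcal{C})$ be the maximal number of linear regions of a member with these widths. Put $d_l=\min\{n_0,\ldots,n_l\}$. Since $\mathbf{z}^{k+1}$ is a function of $\mathbf{z}^k$ for each $k$, the map $\mathbf{x}\mapsto\mathbf{z}^l$ has rank at most $d_l$ on every activation region of the first $l-1$ layers.

\subsection{Number of Linear Regions}
Apply Lemma~\ref{lem:count} to the image of such a region under $\mathbf{z}^l$. It shows that layer $l$ divides the region into at most $\cR(d_l,n_l)$ parts. Therefore
\begin{align}\label{eq:product}
N(\mathcal{P}_p)\le\prod_{l=1}^{L}\cR(d_l,n_l).
\end{align}
This is the bound of \cite[Theorem 2]{Hu2018}. Its proof is unchanged by skip connections or by neuron-dependent activations.

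\subsection{Exact Value for Deep PLNNs}

\begin{theorem}\label{th:exact}
Let $p$ be even and let $h$ be oscillating with $p$ breakpoints. Suppose that $d_l\le2$ or $d_l=n_l$ for every $l<L$. Then
\begin{align}
N(\mathcal{T}(h))=N(\mathcal{S}(h))=N(\mathcal{P}_p)=\prod_{l=1}^{L}\cR(d_l,n_l).
\end{align}
In particular, for $n_0=2$, every depth $L$ and all widths $n_l\ge2$, the maximal number of linear regions is
\begin{align}
\prod_{l=1}^{L}\left(1+pn_l+p^2\binom{n_l}{2}\right).
\end{align}
The maximum is attained on a nonempty open set of parameters in $\mathcal{T}(h)$, with a different affine function on each region.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}
A two-input leaky ReLU6 network with skip connections and $L$ hidden layers of width $n\geq2$ thus has at most $(2n^2+1)^L$ linear regions, and this number is attained. Folding the coordinates separately gives at most $(n+1)^2$ per folding layer. For any input dimension $n_0\geq2$, the same formula is the exact maximum on a two-dimensional slice of the input space. The theorem also covers networks with any number of inputs whose widths decrease to a bottleneck of size two and are arbitrary afterwards.
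\end{remark}

\subsection{Bounds for Rectifier Networks}
For a scalar input, rectifier networks attain \eqref{eq:product} as soon as all widths are at least three \cite{Chen2016,Serra2018}. This does not extend to two inputs, and the same failure occurs for every odd $p$.

\begin{theorem}\label{th:gap}
Let $p$ be odd, let $n_0=d\ge2$, and let all widths be at least $d$. If $n_l-d$ is odd and at least $3$ for some $l<L$, then \eqref{eq:product} is strict. If all hidden layers have the same width $n$, with $n-d$ odd and at least $3$, then
\begin{align}\label{eq:gap}
N(\mathcal{P}_p)\le\left(1-\cR(d,n)^{-2}\right)^{\lfloor L/2\rfloor}\cR(d,n)^{L}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

Theorems~\ref{th:exact} and~\ref{th:gap} together show that \eqref{eq:product} is an equality for all two-input architectures if and only if $p$ is even.

\section{Discussion and Conclusions}
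We determined the maximal number of linear regions of two-input PLNNs with an even number of breakpoints, for all depths and widths. Each layer can reach its own maximum inside every region made by the earlier layers. With an odd number of breakpoints this is impossible at odd widths of five or more. The activation function therefore affects the exact count through the parity of its number of breakpoints, which the product bound does not reveal.

Several cases remain unresolved. First, we did not determine the exact maximum for wide networks with three or more inputs. Our construction uses the two ends of an interval of active neurons, and it offers no third. Second, for rectifier networks Theorem~\ref{th:gap} only excludes the product value. It does not give the maximum, and it says nothing about two inputs and even widths. Third, Theorem~\ref{th:exact} needs a trainable linear term or a skip connection. We do not know whether one shared activation can do without both, or whether activations with equal outer slopes, such as the hard tanh, attain the bound with skip connections.

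\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{IEEEproof}
We use induction on $n$. If $n=0$ or $d=0$, there is one cell. Otherwise the first $n-1$ neurons have at most $\cR(d,n-1)$ cells. Insert the hyperplanes of neuron $n$ one at a time. A hyperplane $H$ that misses $\Omega$, or coincides with an earlier one, adds no cell. Any other $H$ adds one cell for each cell of the first $n-1$ neurons in $H\cap\Omega$, hence at most $\cR(d-1,n-1)$ cells. The bound follows from
\begin{align}
\cR(d,n)=\cR(d,n-1)+p\,\cR(d-1,n-1).
\end{align}
For $\Omega=\R^d$ and generic $z_i$, every step is an equality.

Conversely, suppose that there are $\cR(d,n)$ cells. Then neuron $n$ has $p$ hyperplanes, and each adds exactly $\cR(d-1,n-1)$ cells. Any neuron can be numbered last, so the assertions about single hyperplanes follow. Applying them repeatedly, first to $H\cap\Omega$ and then to further intersections, proves the last sentence of the lemma.
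\end{IEEEproof}

\section{Proof of Theorem~\ref{th:fold}}\label{app:fold}
\begin{IEEEproof}
\emph{Normalization.} Reflect the argument of $h$ if necessary, subtract $h_0$, translate the argument, and multiply by $\pm1$. We obtain a function $\phi$ that vanishes on $(-\infty,0]$, has breakpoints $0=t_1<\cdots<t_p$, and satisfies $\phi(t_2)>0$. Choose $T=t_{p+1}$ beyond its last sign change. Then $\phi(t_q)$ has sign $(-1)^q$ for $2\le q\le p+1$. Put
\begin{align}
\mu=\min_{2\le q\le p+1}|\phi(t_q)|,\qquad M=\max_{0\le z\le2T}|\phi(z)|.
\end{align}
We use two properties of $\phi$.
\begin{enumerate}
\item[(P1)] If $0<\rho<\mu$, then $\phi(t_q)-\rho$ has sign $(-1)^q$ for all $q\in[p+1]$.
\item[(P2)] Since $p$ is even, $\phi\le-\mu$ on $[T,\infty)$.
\end{enumerate}
It suffices to construct a perfect fold $F=\sum_i\mathbf{a}_i\phi(g_i)+G$, with $g_i$ and $G$ affine, such that
\begin{align}\label{eq:absorb}
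G=\sum_i\lambda_i'\,\mathbf{a}_ig_i+\text{constant}
\end{align}
for some $\lambda_i'\in\R$. Indeed, up to a sign and an additive constant, $\phi(g_i)+\lambda_i'g_i$ equals $h(z_i)+\lambda_iz_i$ for a suitable affine $z_i$ and a suitable $\lambda_i$. By Lemma~\ref{lem:count}, $F$ is a perfect fold once we find regular zeros in $\cR(d,n)$ distinct cells.

\emph{The cases $d=1$ and $d=n$.} For $d=1$, let
\begin{align}
F(x)=-x+\sum_{i=1}^{n}K^{i}\phi(x-2Ti).
\end{align}
The point $x=0$ is a regular zero. On $[2Tj,2Tj+T]$ we have $K^{-j}F(x)=\phi(x-2Tj)-\rho(x)$. Here $\rho>0$ by (P2), and $\rho<\mu$ if $K$ is large. By (P1), $F$ changes sign on each of the $p$ pieces of this interval. This gives $1+pn$ regular zeros in distinct cells, and \eqref{eq:absorb} clearly holds. For $d=n$, apply the one-neuron version to each coordinate. This gives $(p+1)^n=\cR(n,n)$ zeros.

\emph{A test for zeros in the plane.} Let $F$ be affine on a closed parallelogram. Suppose that one linear combination of $F_1,F_2$ is positive on one side and negative on the opposite side, and that an independent combination behaves in the same way on the other two sides. By the Poincar\'e--Miranda theorem \cite{Kulpa1997}, $F$ has a zero in the interior. The zero is regular, since otherwise $F$ would vanish along a line and hence somewhere on the boundary.

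\emph{The case $d=2$.} Let $K=10M/\mu\ge10$, and define
\begin{align}
g_i(x,y)&=2T\left(1-K^{-2i}x-K^{2i}y\right),\qquad \mathbf{a}_i=(K^{i},K^{-i})\qquad(i\in[n]),\\
\eta(x,y)&=\left(1-K^{-2n-1}x,\;Ky\right),\\
F&=\sum_{i=1}^{n}\mathbf{a}_i\phi(g_i)-\varepsilon\eta.\label{eq:F}
\end{align}
The number $\varepsilon>0$ is chosen small enough for finitely many estimates on compact sets. Call neuron $i$ \emph{active} where $g_i>0$. We find zeros according to the set of active neurons.

\emph{Step 1: no active neuron.} At $(K^{2n+1},0)$ all $g_i$ are negative and $\eta=0$. Near this point $F=-\varepsilon\eta$, so it is a regular zero.

\emph{Step 2: one active neuron.} Fix $i$ and put $u=K^{-2i}x$ and $v=K^{2i+1}y$. Consider the parallelogram
\begin{align}
Q_i=\{0\le g_i\le T,\ 1/2\le v\le2\}.
\end{align}
On $Q_i$ we have $u+v/K\in[1/2,1]$, so $3/10\le u<1$. For $m<i$ this gives $K^{-2m}x\ge K^2u>1$, and for $m>i$ we have $K^{2m}y\ge Kv>1$. As $x,y>0$, it follows that $g_m<0$ for all $m\ne i$. Moreover, $9/10<\eta_1<1$. On $Q_i$ we therefore have
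\begin{align}
K^{-i}F_1=\phi(g_i)-\varepsilon K^{-i}\eta_1,\qquad F_1-K^{2i}F_2=\varepsilon(v-\eta_1).
\end{align}
The second expression is negative for $v=1/2$ and positive for $v=2$. By (P1), the first has sign $(-1)^q$ where $g_i=t_q$. The test gives a regular zero in each of the $p$ parts $t_q<g_i<t_{q+1}$ of $Q_i$.

\emph{Step 3: active neurons $i,\ldots,j$ with $i<j$.} Consider
\begin{align}
Q_{ij}=\{0\le g_i\le T,\ 0\le g_j\le T\},
\end{align}
and now put $u=K^{-2i}x$, $v=K^{2j}y$ and $\kappa=K^{-2(j-i)}\le1/100$. On $Q_{ij}$ both $u+\kappa v$ and $\kappa u+v$ lie in $[1/2,1]$, so $u,v\in[1/3,1]$. As in Step 2, $g_m<0$ for $m<i$ and for $m>j$. For $i<m<j$ we have $0<K^{-2m}x+K^{2m}y\le2K^{-2}$. Hence $T<g_m<2T$, and by (P2),
\begin{align}\label{eq:middle}
-M\le\phi(g_m)\le-\mu\qquad(i<m<j).
\end{align}
We claim that, on $Q_{ij}$, two independent linear combinations of $F_1,F_2$ have the form
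\begin{align}\label{eq:claim}
\phi(g_j)-\rho,\qquad\phi(g_i)-\rho',
\end{align}
where the functions $\rho$ and $\rho'$ take values in $(0,\mu)$.

Suppose first that $j\ge i+2$. Then $K^{-j}F_1=\phi(g_j)-\rho$ with
\begin{align}
\rho=-\sum_{m=i}^{j-1}K^{m-j}\phi(g_m)+\varepsilon K^{-j}\eta_1.
\end{align}
By \eqref{eq:middle}, the term $m=j-1$ contributes between $\mu/K$ and $M/K=\mu/10$. The terms $m\le j-2$ contribute at most $2M/K^2=\mu/(5K)$ in absolute value. Thus $0<\rho<\mu$ for small $\varepsilon$. The same estimate applies to $K^{i}F_2=\phi(g_i)-\rho'$, with leading term $m=i+1$.

Suppose next that $j=i+1$. Then $9/10<\eta_1<1$ and $\eta_2=K^{-2i-1}v$, so
\begin{align}
K^{-2i-2}<\eta_2/\eta_1<K^{-2i}.
\end{align}
Hence $\eta=\alpha\mathbf{a}_i+\beta\mathbf{a}_j$ with functions $\alpha,\beta$ that are positive on $Q_{ij}$. The coordinates of $F$ in the basis $\mathbf{a}_i,\mathbf{a}_j$ are $\phi(g_i)-\varepsilon\alpha$ and $\phi(g_j)-\varepsilon\beta$. This proves \eqref{eq:claim}.

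The lines $g_i=t_q$ and $g_j=t_{q'}$ divide $Q_{ij}$ into $p^2$ parallelograms, and the interior of each lies in one cell. By \eqref{eq:claim}, (P1) and the test, each contains a regular zero.

The zeros of Steps 1--3 lie in distinct cells. They differ either in the set of active neurons or in the piece used by the first or last active neuron. Their number is $1+pn+p^2\binom n2=\cR(2,n)$.

\emph{Step 4: absorbing the affine term.} The linear part of $\mathbf{a}_ig_i$ is
\begin{align}
-2T\begin{pmatrix}K^{-i}&K^{3i}\\K^{-3i}&K^{i}\end{pmatrix}.
\end{align}
The numbers $K^{-1},K^{3},K^{-3},K$ are distinct and nonzero. By the Vandermonde determinant, the matrices for $i=1,\ldots,4$ span all $2\times2$ matrices. Thus \eqref{eq:absorb} holds for $n\ge4$. The case $n=2$ is covered by $d=n$.

For $n=3$ we use \eqref{eq:F} with different data:
\begin{gather*}
g_1=-x,\qquad g_2=4T-x-y,\qquad g_3=-y,\\
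\mathbf{a}_1=(1,0),\qquad\mathbf{a}_2=(\gamma,\gamma),\qquad\mathbf{a}_3=(0,1),\qquad\eta=(8T-x,\,8T-y),
\end{gather*}
where first $\gamma>0$ and then $\varepsilon>0$ are chosen small. Condition \eqref{eq:absorb} holds because $\eta=\mathbf{a}_1g_1+\mathbf{a}_3g_3+(8T,8T)$. Up to the symmetry $x\leftrightarrow y$, the zeros are as follows.
\begin{itemize}
\item No neuron is active at the regular zero $(8T,8T)$.
\item On $\{0\le g_1\le T,\ 7T\le y\le9T\}$ we have $g_2,g_3<0$, $\eta_1>0$ and $F_2=\varepsilon(y-8T)$. This gives $p$ zeros as in Step 2.
\item On $\{0\le g_2\le T,\ |x-y|\le T\}$ we have $g_1,g_3<0$, $\eta_1>0$ and $F_1-F_2=\varepsilon(x-y)$. This again gives $p$ zeros.
\item On $\{0\le g_1,g_2\le T\}$ we have $g_3<0$ and $\eta_1>\eta_2>0$. Thus $\eta$ is a positive combination of $\mathbf{a}_1,\mathbf{a}_2$, which gives $p^2$ zeros as in Step 3.
\item On $\{0\le g_1,g_3\le T\}$ we have $g_2\ge4T$. By (P2), $F_1$ and $F_2$ have the form \eqref{eq:claim}, which gives $p^2$ zeros.
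\end{itemize}
The total is $1+3p+3p^2=\cR(2,3)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:nofold}}\label{app:nofold}
\begin{IEEEproof}
For a cell $C$, let $\mathbf{x}_C$ be its zero and $\mathbf{J}_C$ the Jacobian of $F$ on $C$.

\emph{Step 1: reduction to the plane.} Let $H$ be a hyperplane of neuron $i$. By Lemma~\ref{lem:count}, the other neurons have $\cR(d-1,n-1)$ cells in $H$. Each such cell $D$ is the common facet of two cells $C$ and $C'$. The segment from $\mathbf{x}_C$ to $\mathbf{x}_{C'}$ meets no hyperplane other than $H$, so it crosses $H$ inside $D$. We have $\mathbf{a}_i\ne0$, since otherwise one invertible affine map would vanish at both ends.

Let $\Pi$ be the projection onto $\R^d/\R\mathbf{a}_i$. The map $\Pi F$ is affine of rank $d-1$ on $C\cup D\cup C'$. It vanishes on the segment, which is transversal to $H$. Hence $\Pi F|_H$ has a regular zero in $D$. So $\Pi F|_H$ is a perfect fold in dimension $d-1$ with the remaining $n-1$ neurons.

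This operation preserves $n-d$, and in (a) we can keep any chosen neuron. We may therefore assume that $d=2$. By Lemma~\ref{lem:count}, lines of distinct neurons cross, and no three lines are concurrent.

\emph{Step 2: adjacent cells.} Write
\begin{align}
F=\text{affine map}+\sum_{\ell}\mathbf{u}_\ell\,|g_\ell|,
\end{align}
where $\ell$ runs over the $pn$ lines. If $\ell$ belongs to the breakpoint $e$ of neuron $i$, then $g_\ell=\pm(z_i-e)$, and $\mathbf{u}_\ell$ is $\mathbf{a}_i$ times half the slope increment of $h_i$ at $e$.

Fix a cell $C$, write $\mathbf{x}=\mathbf{x}_C$ and $\mathbf{J}=\mathbf{J}_C$, and choose the signs so that all $g_\ell$ are positive on $C$. Let $C'$ be adjacent to $C$ along an edge on $\ell$, with zero $\mathbf{x}'$. The equation $F(\mathbf{x}')=0$ reads
\begin{align}\label{eq:adj}
\mathbf{J}(\mathbf{x}'-\mathbf{x})=2g_\ell(\mathbf{x}')\,\mathbf{u}_\ell,\qquad g_\ell(\mathbf{x}')<0.
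\end{align}
Thus the ray from $\mathbf{x}$ in the direction $\mathbf{r}_\ell=-\mathbf{J}^{-1}\mathbf{u}_\ell$ leaves $C$ at an interior point $\mathbf{q}_\ell$ of that edge. Since $\mathbf{J}_{C'}=\mathbf{J}-2\mathbf{u}_\ell\nabla g_\ell^{T}$, equation \eqref{eq:adj} also gives
\begin{align}\label{eq:det}
\frac{\det\mathbf{J}_{C'}}{\det\mathbf{J}}=1-2\nabla g_\ell^{T}\mathbf{J}^{-1}\mathbf{u}_\ell=\frac{g_\ell(\mathbf{x})}{g_\ell(\mathbf{x}')}<0.
\end{align}

\emph{Step 3: vertices.} Let $\mathbf{v}=\ell\cap m$ be a vertex of $C$. In the affine coordinates $(g_\ell,g_m)$ we have
\begin{align*}
\mathbf{v}=(0,0),\qquad\mathbf{x}=(s,t),\qquad\mathbf{q}_\ell=(0,t'),\qquad\mathbf{q}_m=(s',0)
\end{align*}
with $s,t,s',t'>0$. The cell opposite to $C$ at $\mathbf{v}$ is separated from $C$ by $\ell$ and $m$ only. As in \eqref{eq:adj}, its zero equals $\mathbf{x}+\alpha(\mathbf{q}_\ell-\mathbf{x})+\beta(\mathbf{q}_m-\mathbf{x})$ with $\alpha,\beta>0$. Both coordinates of this zero are negative, so
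\begin{align}
\beta s'<(\alpha+\beta-1)s,\qquad\alpha t'<(\alpha+\beta-1)t.
\end{align}
It follows that $\tau=s/s'+t/t'>1$. Now
\begin{align*}
\det(\mathbf{q}_\ell-\mathbf{x},\,\mathbf{q}_m-\mathbf{x})=s't'(\tau-1),\qquad
\frac{t}{t'}(\mathbf{q}_\ell-\mathbf{x})+\frac{s}{s'}(\mathbf{q}_m-\mathbf{x})=(\tau-1)(\mathbf{v}-\mathbf{x}).
\end{align*}
Hence $\mathbf{r}_\ell$ and $\mathbf{r}_m$ are independent, and $\mathbf{v}-\mathbf{x}$ lies inside the cone that they span. Seen from $\mathbf{x}$, the part of the boundary of $C$ from $\mathbf{q}_\ell$ through $\mathbf{v}$ to $\mathbf{q}_m$ sweeps exactly this cone.

Let $\delta(\mathbf{v})\in(0,\pi)$ be the angle between $\mathbf{u}_\ell$ and $\mathbf{u}_m$. It does not depend on $C$. Let $\Theta(C)$ be the sum of $\delta(\mathbf{v})$ over the vertices of $C$. Traverse the boundary of $C$ counterclockwise and apply $-\mathbf{J}$ to the directions seen from $\mathbf{x}$. We obtain the following facts.
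\begin{enumerate}
\item[(i)] The vectors $\mathbf{u}_\ell$ of successive edges turn by the angles $\delta(\mathbf{v})$, always in the sense given by the sign of $\det\mathbf{J}_C$.
\item[(ii)] If $C$ is bounded, then $\Theta(C)=2\pi$. If $C$ is unbounded, then $0<\Theta(C)<2\pi$.
\item[(iii)] If $m,\ell,m'$ carry three successive edges, then $\mathbf{u}_m$ and $\mathbf{u}_{m'}$ lie on opposite sides of $\R\mathbf{u}_\ell$.
\end{enumerate}

\emph{Step 4: summing over cells.} There are $2pn$ unbounded cells. Of these, $2n(p-1)$ have their two unbounded edges on consecutive lines of one neuron. The vectors of these two lines are parallel. By (i) and (ii), $\Theta(C)=\pi$ and the two vectors point in opposite directions. This proves (a).

Assume from now on that $p$ and $n$ are odd. We must show that $n=3$. By (a), the vectors of the lines of neuron $i$ have directions $\hat{\mathbf{u}}_i,-\hat{\mathbf{u}}_i,\ldots,\hat{\mathbf{u}}_i$ for some unit vector $\hat{\mathbf{u}}_i$. In particular, both outermost lines have direction $\hat{\mathbf{u}}_i$.

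The remaining $2n$ unbounded cells form $n$ opposite pairs $C,C^{*}$, and their unbounded edges lie on outermost lines. In a counterclockwise traversal, the first edges of $C$ and $C^{*}$ belong to the same neuron $i$, and the last edges belong to the same neuron $j$. The two cells are separated by all $pn$ lines. As $pn$ is odd, \eqref{eq:det} shows that their determinants have opposite signs. Thus $\Theta(C)$ and $\Theta(C^{*})$ are the angles from $\hat{\mathbf{u}}_i$ to $\hat{\mathbf{u}}_j$ in the two senses of rotation, and their sum is $2\pi$.

There are $\cR(2,n)-2pn$ bounded cells, and every vertex belongs to four cells. Therefore
\begin{align}\label{eq:first}
4\sum_{\mathbf{v}}\delta(\mathbf{v})=2\pi\bigl(\cR(2,n)-2pn\bigr)+2\pi n(p-1)+2\pi n=2\pi\left(1+p^2\binom n2\right).
\end{align}

\emph{Step 5: summing over pairs of neurons.} Let $\theta_{ij}$ be the angle between $\hat{\mathbf{u}}_i$ and $\hat{\mathbf{u}}_j$. Among the $p^2$ vertices formed by neurons $i$ and $j$, there are $(p^2+1)/2$ with $\delta=\theta_{ij}$ and $(p^2-1)/2$ with $\delta=\pi-\theta_{ij}$. Hence
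\begin{align}\label{eq:second}
4\sum_{\mathbf{v}}\delta(\mathbf{v})=2\pi(p^2-1)\binom n2+4\sum_{i<j}\theta_{ij}.
\end{align}

A line of neuron $i$ is crossed by $p(n-1)$ lines, which is an even number. By (iii), their vectors lie alternately on the two sides of $\R\hat{\mathbf{u}}_i$, so each side receives equally many. Every neuron $j\ne i$ contributes an excess of one to the side of $\hat{\mathbf{u}}_j$. Consequently, exactly $(n-1)/2$ of the vectors $\hat{\mathbf{u}}_j$ lie on each side of $\R\hat{\mathbf{u}}_i$.

Take a line through the origin that contains no $\hat{\mathbf{u}}_i$, and rotate it until it meets one. This shows that it divides the $n$ vectors into groups of sizes $(n-1)/2$ and $(n+1)/2$, so it separates $(n^2-1)/4$ pairs. A uniformly random line through the origin separates $\hat{\mathbf{u}}_i$ from $\hat{\mathbf{u}}_j$ with probability $\theta_{ij}/\pi$. Taking expectations gives
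\begin{align}
4\sum_{i<j}\theta_{ij}=\pi(n^2-1).
\end{align}
Comparing \eqref{eq:first} with \eqref{eq:second}, we obtain $2+n(n-1)=n^2-1$, that is, $n=3$. This proves (b).
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
\begin{IEEEproof}
By \eqref{eq:product}, it suffices to construct a network in $\mathcal{T}(h)$ with the stated number of regions. We compose folds in the manner of \cite{Montufar2014}.

\emph{Activation patterns.} For $l<L$, let $F_l$ be the perfect fold of $\R^{d_l}$ with $n_l$ neurons given by Theorem~\ref{th:fold}. Since its zeros are regular, some open ball $B_l$ about the origin lies in $F_l(C)$ for every cell $C$. For layer $L$, take $n_L$ generic neurons on $\R^{d_L}$, and let $X_L$ consist of one point from each of their $\cR(d_L,n_L)$ cells.

Suppose that a finite set $X_{l+1}\subset\R^{d_{l+1}}$ has been defined. As $d_{l+1}\le d_l$, there is a linear map $P_l:\R^{d_l}\to\R^{d_{l+1}}$ with $X_{l+1}\subset P_l(B_l)$. For each point of $X_{l+1}$, choose one preimage under $P_l\circ F_l$ in every cell of $F_l$, and let $X_l$ be the set of these preimages. Finally, lift each point of $X_1$ through a linear surjection $P_0:\R^{n_0}\to\R^{d_1}$.

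Feed $P_{L-1}\circ F_{L-1}\circ\cdots\circ P_1\circ F_1\circ P_0$ into layer $L$ and merge consecutive affine maps. With any output weights, this is a network in $\mathcal{T}(h)$ with the prescribed widths. The $\prod_l\cR(d_l,n_l)$ chosen inputs have distinct activation patterns, and none of their pre-activations is a breakpoint. All these patterns therefore define activation regions throughout an open neighborhood $U$ of the parameters $(\mathbf{W},\mathbf{b},\lambda)$.

\emph{Linear regions.} For a pattern $s$, replace every activation by the affine piece that $s$ prescribes. The output becomes an affine function $f_s$ whose coefficients are polynomials in the parameters. We claim that $f_s-f_{s'}$ does not vanish for all parameters when $s\ne s'$.

Let $l$ be the last layer in which $s$ and $s'$ differ, say at neuron $i$. The pieces of $h$ are pairwise distinct affine functions. Indeed, in the notation of Appendix~\ref{app:fold}, one piece of $\phi$ is zero, while the others are nonconstant and take the value $\mu/2$ at distinct points. Set the incoming weights of neuron $i$ to zero, and choose its bias at a point where its two prescribed pieces differ. After layer $l$, give weight one to a single path from this neuron to the output and weight zero to all other connections. Choose the $\lambda$'s on this path so that the prescribed slopes are nonzero. Then $f_s\ne f_{s'}$, which proves the claim.

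Outside a proper algebraic subset of $U$, the functions $f_s$ are thus pairwise distinct. The corresponding activation regions then lie in distinct linear regions.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
\begin{IEEEproof}
Let $l<L$, with $n_l-d$ odd and at least $3$. Let $\Omega\subseteq\R^d$ be an activation region of the first $l-1$ layers, where $\Omega=\R^d$ if $l=1$. We show that layers $l$ and $l+1$ divide $\Omega$ into at most
\begin{align}\label{eq:two}
\cR(d,n_l)\,\cR(d,n_{l+1})-1
\end{align}
activation regions.

Suppose not. The vector $\mathbf{z}^l$ is affine on $\Omega$, and we extend it affinely to $\R^d$. By Lemma~\ref{lem:count}, layer $l$ has exactly $\cR(d,n_l)$ cells $C$ in $\R^d$, all of them meet $\Omega$, and layer $l+1$ has $\cR(d,n_{l+1})$ cells in each $C\cap\Omega$.

Choose $d$ neurons of layer $l+1$ and one breakpoint of each. Let $F$ be the vector of their pre-activations minus these breakpoints, computed from the extended $\mathbf{z}^l$. By \eqref{eq:net}, $F$ has the form \eqref{eq:layer}. By the case of equality in Lemma~\ref{lem:count}, the $d$ chosen hyperplanes meet transversally in each $C\cap\Omega$. Hence $F$ is a perfect fold, which contradicts Theorem~\ref{th:nofold}(b).

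Use \eqref{eq:two} for these two layers and Lemma~\ref{lem:count} for the others. This shows that \eqref{eq:product} is strict. For constant width, apply \eqref{eq:two} to the pairs of layers $(1,2),(3,4),\ldots$ to obtain \eqref{eq:gap}.
\end{IEEEproof}

\end{document}
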